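# Coverage cross-validation in orthogonal series modal regression and the stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Orthogonal series modal regression is tuned by choosing the bandwidth $h$ and the truncation parameter $k$ that place the most responses inside a leave-one-out band. We determine what this rule selects. We assume a fixed band width, errors independent of the covariate, a uniformly bounded orthonormal basis, at most $n^{1/2-\nu}$ basis functions, and a bandwidth whose smoothed error mode is the center of the most probable error interval. The fit then converges to the curve of these centers, which can differ from the modal curve. The rule is asymptotically optimal for this target when the regression function has exact smoothness between $1/2$ and $1$. For every smoothness above $1$, its error has exact order $n^{-1/3}$. Under a further condition on the truncation error, the rescaled pair $(\hat k,\hat h)$ converges to the maximizer of a Gaussian field. For a trigonometric basis and uniform design, this field solves the stochastic heat equation started from Brownian motion minus a parabola. For smooth cosine series with random signs, the rule underfits or overfits by a power of $n$, each with limiting probability $1/2$.

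**Keywords:** modal regression; orthogonal series; leave-one-out cross-validation; cube-root asymptotics; stochastic heat equation

## 1. Introduction

Modal regression estimates the most likely response at each covariate value. Its theory was developed first for linear models [2–4] and later for nonparametric ones [5, 6]. Wang and Zhao [1] recently proposed orthogonal series nonparametric modal regression (OSNMR), which maximizes a kernel criterion with bandwidth $h$ over the span of $k$ basis functions. Their asymptotic results concern deterministic sequences $h\to0$ and $k\to\infty$.

Squared-error validation is poorly matched to a mode, and several replacements have been suggested [5, 8]. Following the B-spline method of Yang et al. [7], Wang and Zhao select $(h,k)$ by maximizing the leave-one-out coverage of a band. Their theory does not cover this step. It is natural to ask which pair the rule selects and how accurate the resulting curve is.

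Much is known for smooth validation losses. Least-squares cross-validation is asymptotically optimal under standard conditions [10], and Akaike's criterion overfits a finite model by a tight number of terms [9]. Maillard [11] approximated the hold-out criterion for trigonometric density estimators by a time-changed Brownian motion with drift.

Coverage is an average of indicators, and such criteria behave differently. Chernoff [12] found the $n^{-1/3}$ limit law for the best position of an interval, and Kim and Pollard [13] extended it to finite-dimensional parameters. Hall and Kang [14] and Ghosh and Hall [15] showed that cross-validated error rates are erratic guides to a classifier's bandwidth. For hold-out selection, margin conditions give upper bounds with remainders such as $(\log n/n)^{2/3}$ [16]. These are the closest results we know. They do not give the law of a bandwidth and a growing dimension selected jointly by leave-one-out indicators.

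We obtain that law for the global maximizer of the OSNMR criterion. We work with a fixed band width, independent errors, a uniformly bounded basis, and a bandwidth able to center the band optimally; Section 4 lists the conditions. Errors are measured from the optimally centered curve. The main findings are as follows.

- The selected bandwidth has a positive limit. In the skewed case that we treat, the tuned estimator is inconsistent for the conditional mode.
- The rule is first-order optimal at exact smoothness between $1/2$ and $1$. Above smoothness $1$, its error has exact order $n^{-1/3}$, even for a constant regression function.
- Above smoothness $1$, and under a condition that includes all finite series, $\hat k$ has order $n^{1/3}$. The joint limit of $(\hat k,\hat h)$ is a space-time extension of Chernoff's distribution.
- For smooth cosine series with random signs, the limit is two-sided in time, and the rule avoids the optimal order of $k$.

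At a fixed bandwidth, we also show that smoothing the indicator removes the saturation.

The main difficulty is that each indicator depends on the whole sample through a nonconcave fit. We condition on everything except the exact positions of the errors near the two edges of the band. These positions drive the criterion but barely move any fit.

Sections 2 and 3 define the estimator, the selection rule and the limit field. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendix A.

## 2. Modal regression and the series estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=m(X)+\epsilon .$$
The error is independent of $X$ and has a density $g$ with unique mode $0$. We write $\|\cdot\|_p$ for the $L^p(P_X)$ norm and $\|\cdot\|_\infty$ for the supremum norm.

Let $\{\psi_j\}_{j\ge0}$ be orthonormal in $L^2(P_X)$, and let $m=\sum_j\beta_j\psi_j$. Put
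$$\Psi_k=(\psi_0,\dots,\psi_{k-1})^\top,\qquad \gamma_k=m-\sum_{j<k}\beta_j\psi_j,\qquad a_k=\|\gamma_k\|_\infty,\qquad b_k=\|\gamma_k\|_2 .$$
Let $V_k$ be the span of the entries of $\Psi_k$, and let $\phi_h$ be the $N(0,h^2)$ density. For $\lambda=(h,k)$, the OSNMR estimator $\hat m_\lambda$ is a global maximizer over $f\in V_k$ of
$$Q_n(f)=\frac1n\sum_{i=1}^n\phi_h\{Y_i-f(X_i)\}.$$
Deleting observation $i$ gives $\hat m_\lambda^{(-i)}$. Ties, here and below, may be broken by any measurable rule.

**Remark 1.** *A maximizer exists. Along a suitable maximizing sequence, each residual either converges or tends to infinity in absolute value. The finite limits are attained by some $f\in V_k$, because linear subspaces are closed, and the other terms of $Q_n(f)$ are positive.*

## 3. Hyperparameter selection and the limit field

### 3.1. The coverage criterion

For a fixed $c>0$, the rule of [1, 7] chooses $\hat\lambda=(\hat h,\hat k)\in\mathcal H\times\mathcal K$ to maximize
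$$\mathrm{CV}(\lambda)=\frac1n\sum_{i=1}^n \mathrm I\{|Y_i-\hat m_\lambda^{(-i)}(X_i)|\le c\}.$$
Write $\hat m=\hat m_{\hat\lambda}$.

Two locations are involved. The fit aims at $m+\mu(h)$, where $\mu(h)$ maximizes $g_h=g*\phi_h$ and $g_0=g$. The criterion favors $m+\theta$, where $\theta$ maximizes
$$G(y)=P(|\epsilon-y|\le c).$$
This is the usual fixed-window target of [2, 12].

### 3.2. The limit field

Let $\omega(x)=\lim_k k^{-1}\|\Psi_k(x)\|^2$. Put $\Xi=\sqrt{\omega(X)}\,N$, where $N$ is an independent standard normal variable. Let $Z$ be the continuous centered Gaussian field on $\mathbb R^2$ with $Z(0,0)=0$ and
$$E\{Z(t,u)-Z(t',u')\}^2=v(t-t',u-u'),\qquad v(t,u)=E\big|u+\sqrt{|t|}\,\Xi\big|.\tag{3.1}$$
Then $W=Z(0,\cdot)$ is a two-sided Brownian motion, and $Z(\cdot,0)$ is a multiple of fractional Brownian motion with Hurst index $1/4$.

When $\omega\equiv1$, the field $\mathcal Z(t,u)=Z(t,u)-t-u^2$, $t\ge0$, has the law of the solution of
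$$\partial_t\mathcal Z=\tfrac12\partial_u^2\mathcal Z+\dot{\mathcal W},\qquad \mathcal Z(0,u)=W(u)-u^2,\tag{3.2}$$
where $\dot{\mathcal W}$ is space-time white noise independent of $W$.

The intuition is that each residual performs a random walk as basis functions are added, while a change of $h$ shifts all residuals together. The criterion records their net flow into the band. Covariances of this form are known for currents of independent particles [17, 18].

## 4. Asymptotic properties

**Condition 1.** *The density $g$ has bounded continuous derivatives up to order two. For some $\bar h>0$ and every $h\in[0,\bar h]$, the maximizer $\mu(h)$ is unique.*

**Condition 2.** *The maximizer $\theta$ of $G$ is unique, and $\kappa=-G''(\theta)/2>0$.*

**Condition 3.** *There is $h_*\in(0,\bar h)$ with $\mu(h_*)=\theta$ and $g_{h_*}''(\theta)<0$. One of the following holds.*

- *Case J (joint selection). The point $h_*$ is the only solution of $\mu(h)=\theta$ in $[0,\bar h]$, and $\mu'(h_*)\ne0$. The grid $\mathcal H\subset[n^{-1/4},\bar h]$ has polynomially many points and has mesh $o(n^{-1/3})$ in a fixed neighborhood of $h_*$.*
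- *Case F (fixed bandwidth). We have $\mathcal H=\{h_*\}$.*

**Condition 4.** *We have $\psi_0=1$ and $\sup_j\|\psi_j\|_\infty<\infty$. The limit $\omega(x)$ exists for $P_X$-almost every $x$.*

**Condition 5.** *For some $s>1/2$, $a_k=O(k^{-s})$.*

**Condition 6.** *We have $\mathcal K=\{\underline k,\dots,K\}$, where $1\le\underline k=o(n^{1/3})$, $K/n^{1/3}\to\infty$, and $K\le n^{1/2-\nu}$ for some $\nu>0$.*

Case J is intended for skewed errors and Case F for symmetric errors; see Section 5. Condition 2 gives $g(\theta+c)=g(\theta-c)=:g_c$. This value is positive, since otherwise $g'$ would vanish at both points and $\kappa$ would be zero.

For $h$ near $h_*$, put $\xi_h(y)=\phi_h'\{y-\mu(h)\}/g_h''\{\mu(h)\}$. Define
$$\sigma^2=E\xi_{h_*}(\epsilon)^2,\qquad \Theta=(2g_c/\kappa^2)^{1/3},\qquad R(h,k)=\{\mu(h)-\theta\}^2+b_k^2+\frac{\sigma^2k}{n}.$$
Lemma 1 identifies $R$ as the first-order squared error for estimating $m+\theta$. Let $R_n^*$ be its minimum over $\mathcal H\times\mathcal K$.

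**Theorem 1** (Target and oracle property). *Under Conditions 1–6, $\hat h\to h_*$ in probability, $R_n^*\to0$, and for every $\zeta>0$,*
$$\|\hat m-m-\theta\|_2^2=\{1+o_p(1)\}R_n^*+O_p(n^{-2/3+\zeta}).$$
*In particular, $\|\hat m-m-\theta\|_2^2/R_n^*\to1$ in probability if $\liminf_k k^{s_0}b_k>0$ for some $s_0<1$.*

In Case J we have $\theta\ne\mu(0)=0$. Hence $\hat m$ is inconsistent for $m$, even though the grid may contain bandwidths tending to zero.

Let $\mathcal U=\mathbb R$ in Case J and $\mathcal U=\{0\}$ in Case F, and define
$$(T,U)=\mathop{\arg\max}_{t\ge0,\ u\in\mathcal U}\{Z(t,u)-t-u^2\}.$$
By Lemma 3, this point is almost surely unique and has $T>0$.

**Theorem 2** (Saturation and limit law). *Suppose that Conditions 1–6 hold with $s>1$.*

*(i) The variable $n^{1/3}\|\hat m-m-\theta\|_2$ and its reciprocal are both $O_p(1)$, whereas $R_n^*=o(n^{-2/3})$.*

*(ii) Suppose also that $m$ is a finite series, or that $\|\gamma_k\|_1=o(b_k)$, or that $n^{1/3}b_{\underline k}\to0$. Then*
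$$\Big(\frac{\sigma^2\hat k}{n^{1/3}},\ \ n^{1/3}\mu'(h_*)(\hat h-h_*),\ \ n^{2/3}\|\hat m-m-\theta\|_2^2\Big)\xrightarrow{d}\big(\Theta^2T,\ \Theta U,\ \Theta^2(T+U^2)\big).$$
*Moreover, at every $x$ where $\omega(x)$ exists,*
$$n^{1/3}\{\hat m(x)-m(x)-\theta\}\xrightarrow{d}\Theta\big\{U+\sqrt{\omega(x)T}\,N\big\},$$
*with $N$ standard normal and independent of $(T,U)$.*

Some condition on the truncation error is needed in (ii), because underfitted models can also win.

**Theorem 3** (Two-sided limit). *Let $X$ be uniform on $[0,1]$ and $\psi_j(x)=\sqrt2\cos(j\pi x)$ for $j\ge1$. Let*
$$m=\sum_{j\ge1}\varsigma_j\,j^{-s_0-1/2}\psi_j,\qquad s_0>1,$$
*where the $\varsigma_j$ are independent fair signs, independent of the covariates and errors. Suppose that Conditions 1–3 and 6 hold with $\underline k=1$. Let $(\tilde T,\tilde U)$ maximize $Z(t,u)-|t|-u^2$ over $\mathbb R\times\mathcal U$. Under the joint law of the signs and the sample,*
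$$\Big(\frac{\sigma^2\hat k}{n^{1/3}},\ \ \frac{n^{2/3}}{2s_0\hat k^{2s_0}},\ \ n^{1/3}\mu'(h_*)(\hat h-h_*)\Big)\xrightarrow{d}\big(\Theta^2\tilde T_+,\ \Theta^2\tilde T_-,\ \Theta\tilde U\big),$$
*where $\tilde T_\pm=\max(\pm\tilde T,0)$. Furthermore, $P(\tilde T>0)=P(\tilde T<0)=1/2$.*

Thus $\hat k$ has order $n^{1/3}$ or $n^{1/(3s_0)}$, with equal limiting probabilities. The optimal order $n^{1/(2s_0+1)}$ lies strictly between them.

**Theorem 4** (A smooth criterion). *Suppose that Conditions 1–6 hold in Case F. Let $\check k\in\mathcal K$ maximize $n^{-1}\sum_i\phi_{h_*}\{Y_i-\hat m^{(-i)}_{h_*,k}(X_i)\}$. Then, for every $\zeta>0$,*
$$\|\hat m_{h_*,\check k}-m-\theta\|_2^2=\{1+o_p(1)\}R_n^*+O_p(n^{-1+\zeta}).$$

## 5. Examples

### 5.1. Error distributions

Suppose that $g$ has five bounded derivatives, $g''(0)<0$ and $g'''(0)\ne0$. For small $h$ and $c$, the maximizers of $g_h$ and $G$ are unique and nondegenerate. The implicit function theorem gives
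$$\frac{d\mu}{d(h^2)}\Big|_{h=0}=-\frac{g'''(0)}{2g''(0)},\qquad \theta\sim-\frac{c^2g'''(0)}{6g''(0)}\quad(c\to0).$$
The distributional assumptions of Case J therefore hold for small $\bar h$ and all sufficiently small $c$, with $h_*\sim c/\sqrt3$.

Suppose instead that $g$ is symmetric, is as smooth as Condition 1 requires, and has $g'<0$ on $(0,\infty)$. Case F then applies for every $c$ and $h_*$, with $\theta=0$, so the theorems describe estimation of the conditional mode itself.

For standard normal errors, $\Theta^3=2/\{c^2\phi_1(c)\}$. The limiting loss in Theorem 2 does not depend on the bandwidth, and it is stochastically smallest at $c=\sqrt2$.

### 5.2. Bases and regression functions

Condition 4 holds with $\omega\equiv1$ for trigonometric and cosine bases under uniform design, and for polynomials under the arcsine design.

The estimator depends on the basis only through the spaces $V_k$, so a basis may be orthonormalized for the design. For trigonometric polynomials and a smooth positive periodic design density $f_X$ on $[0,1]$, Szegő's asymptotics [19, Chapter XII] give Condition 4 with $\omega=1/f_X$.

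For the trigonometric basis and uniform design, Theorem 2(ii) covers nonconstant periodic splines of degree $d\ge2$ with simple knots. These have $a_k=O(k^{-d})$, $b_k\asymp k^{-d-1/2}$ and $\|\gamma_k\|_1=O(k^{-d-1}\log k)$.

## 6. Conclusions and discussion

Between two fits at distance $d$ near the target, expected coverage changes by order $d^2$. Empirical coverage can fluctuate by order $\sqrt{d/n}$. These orders meet at $d=n^{-1/3}$, and our results describe the selection at that scale.

The theorems do not cover the Legendre basis under uniform design, or a width $c$ proportional to the sample range. Both are used in the numerical work of [1]. The limit law at smoothness exactly $1$, heteroscedastic errors, and the case in which no bandwidth satisfies $\mu(h)=\theta$ also remain open here.

## References

1. Z. Wang, X. Zhao, Nonparametric modal regression based on orthogonal series estimation, *Electron. Res. Arch.*, **34** (2026), 5328–5351.
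2. M. J. Lee, Mode regression, *J. Econom.*, **42** (1989), 337–349.
3. G. Kemp, J. Santos Silva, Regression towards the mode, *J. Econom.*, **170** (2012), 92–101.
4. W. Yao, L. Li, A new regression model: Modal linear regression, *Scand. J. Stat.*, **41** (2014), 656–671.
5. Y. C. Chen, C. R. Genovese, R. J. Tibshirani, L. Wasserman, Nonparametric modal regression, *Ann. Stat.*, **44** (2016), 489–514.
6. Y. Feng, J. Fan, J. A. K. Suykens, A statistical learning approach to modal regression, *J. Mach. Learn. Res.*, **21** (2020), 1–35.
7. L. Yang, W. Yuan, S. Wang, Modal regression models based on B-splines, *Comput. Stat.*, **40** (2025), 225–248.
8. H. Zhou, X. Huang, Bandwidth selection for nonparametric modal regression, *Commun. Stat.-Simul. Comput.*, **48** (2019), 968–984.
9. R. Shibata, Selection of the order of an autoregressive model by Akaike's information criterion, *Biometrika*, **63** (1976), 117–126.
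10. K. C. Li, Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set, *Ann. Stat.*, **15** (1987), 958–975.
11. G. Maillard, Local asymptotics of cross-validation in least-squares density estimation, preprint, arXiv:2106.09962.
12. H. Chernoff, Estimation of the mode, *Ann. Inst. Stat. Math.*, **16** (1964), 31–41.
13. J. Kim, D. Pollard, Cube root asymptotics, *Ann. Stat.*, **18** (1990), 191–219.
14. P. Hall, K. H. Kang, Bandwidth choice for nonparametric classification, *Ann. Stat.*, **33** (2005), 284–306.
15. A. K. Ghosh, P. Hall, On error-rate estimation in nonparametric classification, *Stat. Sin.*, **18** (2008), 1081–1100.
16. P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.
17. D. Dürr, S. Goldstein, J. L. Lebowitz, Asymptotics of particle trajectories in infinite one-dimensional systems with collisions, *Commun. Pure Appl. Math.*, **38** (1985), 573–597.
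18. T. Seppäläinen, Second-order fluctuations and current across characteristic for a one-dimensional growth model of independent random walks, *Ann. Probab.*, **33** (2005), 759–797.
19. G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.
20. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.
21. A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
22. E. Giné, V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes, *Ann. Probab.*, **34** (2006), 1143–1216.
23. V. H. de la Peña, S. J. Montgomery-Smith, Decoupling inequalities for the tail probabilities of multivariate U-statistics, *Ann. Probab.*, **23** (1995), 806–816.
24. I. V. Denisov, A random walk and a Wiener process near a maximum, *Theory Probab. Appl.*, **28** (1984), 821–824.
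25. R. Salem, A. Zygmund, Some properties of trigonometric series whose terms have random signs, *Acta Math.*, **91** (1954), 245–301.

## Appendix A

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $A_n\prec B_n$, or $A_n=O_\prec(B_n)$, if $|A_n|\le n^\zeta B_n$ w.o.p. for every $\zeta>0$. Plain $O(\cdot)$ bounds on random quantities also hold w.o.p. All bounds are uniform in $i$ and $\lambda$. There are polynomially many such indices, so the bounds hold simultaneously.

The constant $C$ may increase, and the exponent $\alpha>0$ may decrease, from line to line. Write $P_n$ for the empirical measure, and put
$$\Psi_i=\Psi_k(X_i),\qquad R=R(\lambda),\qquad \rho=\sqrt{k/n},\qquad \Delta=|h-h_*|+a_k .$$
Then $\rho\le n^{-1/4}$, $\sqrt k\rho\le n^{-\nu}$, and $\|f\|_\infty\le C\sqrt k\|f\|_2$ on $V_k$. A term is called *negligible* if it is $O_\prec\{n^{-\alpha}(R+n^{-2/3})\}$.

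Let $n^{-1/4}\le\eta\le1$, and let $w=w(X,\epsilon)$ satisfy $|w|\le C/\eta$ and $E(w^2\mid X)\le C/\eta$. The matrices $w\Psi\Psi^\top$ have norm and second moment bounded by $Ck/\eta$. The matrix Bernstein inequality [20] therefore gives
$$\|(P_n-P)w\Psi\Psi^\top\|\prec\rho/\sqrt\eta .\tag{A.1}$$
The first column gives the same bound for $(P_n-P)w\Psi$.

For a small constant $r$, let
$$\Lambda_0=\{\lambda\in\mathcal H\times\mathcal K:\ |h-h_*|\le r,\ \sqrt k\,a_k\le r\}.$$
Put $\hat\delta=\hat m_\lambda-m-\theta$ and $\delta_i=\hat m_\lambda^{(-i)}(X_i)-m(X_i)-\theta$.

### A.1. Expansion of the fits

**Lemma 1.** *If $r$ is small, then for $\lambda\in\Lambda_0$ there are a deterministic function $\delta^*$, a deterministic symmetric matrix $H$, and a bounded function $\xi^*(X,\epsilon)$ with $P\Psi\xi^*=0$ that have the following properties. Define*
$$\ell=H^{-1}P_n\Psi\xi^*,\qquad L=\Psi^\top\ell,\qquad L_i=L(X_i)-n^{-1}\Psi_i^\top H^{-1}\Psi_i\xi_i^* .$$

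*(a) We have $\delta^*=\mu(h)-\theta-\gamma_k+p^*$, with $p^*\in V_k$ and $\|p^*\|_2\le Ca_kb_k$. Also,*
$$\|\delta^*\|_\infty+\|H-I\|+|\xi^*-\xi_{h_*}(\epsilon)|\le C\Delta .$$

*(b) We have $\hat\delta=\delta^*+L+D$, where $D\in V_k$, $\|D\|_2\prec\rho^2$, and $\|\ell\|+|L_i|+\|D\|_\infty\prec\rho$. Moreover,*
$$\delta_i=\delta^*(X_i)+L_i+D(X_i)+O_\prec(\rho^3)=\hat\delta(X_i)+O_\prec(\rho^2).$$

*(c) If $w$ is as in (A.1) and $Pw\Psi=0$, then $n^{-1}\sum_iw_iL_i\prec\rho/\sqrt{n\eta}$.*

*(d) Let $w(\epsilon)$ be bounded with mean one. Both $\|\hat\delta\|_2^2$ and $n^{-1}\sum_iw(\epsilon_i)\delta_i^2$ equal*
$$R+O(\Delta R)+O_\prec\big(n^{-1/4}R+\sqrt{R/n}\big).$$

*Proof.* Write a fit as $m+\mu(h)+e$, with $e\in V_k-\gamma_k$. Up to a common positive factor, the gradient and negative Hessian of $Q_n$ are
$$S_n(e)=P_n\Psi\,\xi_h\{\epsilon-e(X)\},\qquad J_n(e)=P_n\Psi\Psi^\top\xi_h'\{\epsilon-e(X)\}.$$
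Let $S$ and $J$ be their expectations. Note that $E\xi_h(\epsilon)=0$ and $E\xi_h'(\epsilon)=1$.

*Local concavity.* By (A.1), $\|J_n(0)-I\|\prec\rho$, and w.o.p.
$$\|J_n(e)-J_n(e')\|\le C\max_j|e(X_j)-e'(X_j)|.$$
Hence, for a constant $r_0>0$, we have $\|J_n(e)-I\|\le1/2$ on the convex set $\{\|e\|_\infty\le r_0\}$. Strong concavity gives the following fact.

**(N)** If $\|e_0\|_\infty\le r_0/2$ and $\sqrt k\|S_n(e_0)\|$ is below a small constant, then $S_n$ has a unique zero $e$ in this set. The zero is interior, and $\|e-e_0\|_2\le2\|S_n(e_0)\|$.

The Hessian bound and (N) also hold for $S$. They remain valid for $S_n$ if one term is deleted and each error is moved by at most $o(1)$.

*Every global maximizer is this zero.* Put $\|e\|_\wedge^2=E\min\{e(X)^2,1\}$. Uniformly for $h$ near $h_*$,
$$g_h\{\mu(h)\}-g_h\{\mu(h)+y\}\asymp\min(y^2,1).$$
The kernel is a difference of two bounded monotone functions. The class of functions
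$$f_e=\phi_h\{\epsilon-\mu(h)-e(X)\}-\phi_h\{\epsilon-\mu(h)\}$$
therefore has uniform covering numbers at most $(C/y)^{Ck}$ at radius $y$ [21, Section 2.6]. For such a class, the ratio inequality of [22] gives $|(P_n-P)f|\prec\rho\sqrt{Pf^2}+\rho^2$ simultaneously in $f$. Here $Pf_e^2\le C\|e\|_\wedge^2$.

Comparing a maximizer $e$ with $-\gamma_k$ now yields $\|e\|_\wedge^2\le Cb_k^2+O_\prec(\rho^2)$. The same bound holds for $p=e+\gamma_k\in V_k$. On the other hand,
$$\|p\|_\wedge^2\ge\frac{\|p\|_2^2}{\max(1,\|p\|_\infty^2)}\ge\frac{\min(1,\|p\|_\infty^2)}{Ck}.$$
Thus $\|e\|_\infty\le Cr+o(1)<r_0/2$ w.o.p. Deleting one term changes $Q_n$ by $O(1/n)$, so the argument also covers every leave-one-out maximizer.

*Part (a).* Since $\gamma_k\perp V_k$, Taylor's formula and Bessel's inequality give $\|S(-\gamma_k)\|\le C\|\gamma_k^2\|_2\le Ca_kb_k$. By (N), $S$ has a zero $e^*=p^*-\gamma_k$ with $\|p^*\|_2\le Ca_kb_k$ and $\|e^*\|_\infty\le Ca_k$. Take
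$$\delta^*=\mu(h)-\theta+e^*,\qquad H=J(e^*),\qquad \xi^*=\xi_h\{\epsilon-e^*(X)\}.$$

*Part (b).* Bernstein's inequality gives $\|\ell\|\prec\rho$. Applied conditionally on $X_i$, it gives $L_i\prec\rho$. Consequently $J_n=H+O_\prec(\rho)$ between $e^*$ and $e^*+L$, and $\|S_n(e^*+L)\|\prec\rho^2$. Since $\|L\|_\infty\prec\sqrt k\rho$, (N) shows that the maximizer is $\hat e=e^*+L+D$, with $D$ as stated.

Apply (N) at $\hat e$ to the score with term $i$ deleted. The fit moves by $O(\rho^2)$ in supremum norm. Its coefficient vector moves by
$$-n^{-1}\bar J^{-1}\Psi_i\,\xi_h\{\epsilon_i-\hat e(X_i)\},$$
where $\bar J=H+O_\prec(\rho)$ is an averaged Hessian. The last factor is $\xi_i^*+O_\prec(\rho)$. Multiplication by $\Psi_i^\top$ proves (b).

*Part (c).* For any deterministic matrix $B$ of bounded norm, we claim that
$$n^{-2}\sum_{i\ne j}w_i\Psi_i^\top B\Psi_j\xi_j^*\prec\rho/\sqrt{n\eta}.\tag{A.2}$$
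By [23], the tail of this sum at $y$ is at most $C$ times the tail at $y/C$ of the sum in which $j$ refers to an independent sample. Condition on that sample. The decoupled sum is $n^{-1}\sum_iw_i\Psi_i^\top\ell_i'$, with $\bar\ell=\max_i\|\ell_i'\|\prec\rho$. Its terms are independent, centered and bounded by $C\sqrt k\,\bar\ell/(n\eta)$. Their total variance is at most $C\bar\ell^2/(n\eta)$. Bernstein's inequality proves (A.2), and $B=H^{-1}$ gives (c).

*Part (d).* Apply (A.2) with $w=\xi^*$, $\eta=1$ and $B=H^{-2}$, and apply Bernstein's inequality to the diagonal terms. This gives
$$\|\ell\|^2=\sigma^2\rho^2\{1+O(\Delta)\}+O_\prec(\rho/\sqrt n).\tag{A.3}$$
Bernstein's inequality also gives $\langle\delta^*,L\rangle\prec\|\delta^*\|_2/\sqrt n$. Together with (a) and (b), these bounds give the formula for $\|\hat\delta\|_2^2$.

Next write $\hat\delta=f-\gamma_k$, where $f\in V_k$ and $\|f\|_2^2\prec R$. By (A.1) and Bernstein's inequality,
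$$(P_n-P)wf^2\prec\rho R,\qquad \|(P_n-P)w\gamma_k\Psi\|\prec\rho b_k+n^{-1},\qquad (P_n-P)w\gamma_k^2\prec\sqrt{R/n}.$$
The formula therefore holds for $P_nw\hat\delta^2$. Replacing $\hat\delta(X_i)$ by $\delta_i$ costs $O_\prec(\rho^2\sqrt R)$. ∎

### A.2. Conditioning near the edges of the band

Fix $\tau\in(2/9,1/4)$ and set $\eta=n^{-\tau}$. For a deterministic function $z$ of small supremum norm, define
$$\epsilon_i^\pm=\epsilon_i-\theta-z(X_i)\mp c,\qquad I_i^\pm=\mathrm I(|\epsilon_i^\pm|\le\eta),\qquad \mathcal N=\{i:I_i^++I_i^-=1\}.$$
Let $\mathcal G$ be generated by all the $X_i$ and $I_i^\pm$, together with the errors whose indices are outside $\mathcal N$. Given $\mathcal G$, the remaining errors are independent. Each has density $\{1+O(\eta)\}/(2\eta)$ on an interval of length $2\eta$. By (A.1), w.o.p.,
$$\Big\|\frac1n\sum_{j\in\mathcal N}\Psi_j\Psi_j^\top\Big\|\le C\eta,\qquad |\mathcal N|\le Cn\eta .\tag{A.4}$$

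For $y\in[-\eta,\eta]$, let
$$\chi_i(y)=\sum_\pm\pm I_i^\pm\{\mathrm I(\epsilon_i^\pm\le y)-\mathrm I(\epsilon_i^\pm\le0)\}.$$
For a $\mathcal G$-measurable vector $d\in[-\eta,\eta]^n$, define
$$M(d)=\frac1n\sum_i\big[\chi_i(d_i)-E\{\chi_i(d_i)\mid\mathcal G\}\big],\qquad |d|_*=\frac1{2n\eta}\sum_{i\in\mathcal N}|d_i|.$$
Bernstein's inequality gives, for $y\ge1$,
$$P\Big\{|M(d)-M(d')|>C\sqrt{|d-d'|_*\,y/n}+Cy/n\ \Big|\ \mathcal G\Big\}\le2e^{-y}.\tag{A.5}$$
Finally, put $\mathrm{CV}_z=P_n\mathrm I\{|\epsilon-\theta-z(X)|\le c\}$.

**Lemma 2.** *Let $\lambda\in\Lambda_0$. Suppose that either $z=\delta^*$, or $z=0$ and $\|\delta^*\|_\infty\le\eta/2$. Put $d_i=\delta_i-z(X_i)$. There is a $\mathcal G$-measurable $\bar d\in[-\eta,\eta]^n$ with $d_i-\bar d_i\prec\rho\eta^{3/2}$ such that, up to a negligible term,*
$$\mathrm{CV}(\lambda)-\mathrm{CV}_z=\frac1n\sum_i\big[G(\theta+\delta_i)-G\{\theta+z(X_i)\}\big]+M(\bar d).$$

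*Proof. Step 1: the edge errors barely move the fits.* Let $(\epsilon_j)_{j\in\mathcal N}$ range over its conditional box. By (A.4) and the Cauchy–Schwarz inequality, each score changes by at most $C\eta^2$ in norm. Since $\sqrt k\eta^2\to0$, fact (N) applies. Thus w.o.p. every leave-one-out score has a unique interior local zero throughout the box, and the Hessian bound and (A.4) hold. The event that all this holds is $\mathcal G$-measurable.

On that event, let $e^{(i)}$ be the zero with observation $i$ deleted. Implicit differentiation gives, for $j\ne i$,
$$\frac{\partial e^{(i)}(X_i)}{\partial\epsilon_j}=\frac1n\Psi_i^\top\hat J^{-1}\Psi_j\,\xi_h'\{\epsilon_j-e^{(i)}(X_j)\},\qquad\|\hat J^{-1}\|\le2 .$$
By (A.4), the squares of these derivatives sum over $j\in\mathcal N$ to at most $C\rho^2\eta$.

Through its conditional quantile function, each edge error is a $C\eta$-Lipschitz image of a standard normal variable. Gaussian concentration shows that $e^{(i)}(X_i)$ is within $O_\prec(\rho\eta^{3/2})$ of its conditional mean.

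Define $\bar d_i$ by substituting that mean into $d_i$ and truncating to $[-\eta,\eta]$. Set $\bar d_i=0$ off the event. Lemma 1 gives $|d_i|\le3\eta/4$ w.o.p., so the truncation is w.o.p. inactive.

*Step 2: replacing the fits.* W.o.p., $\mathrm{CV}(\lambda)-\mathrm{CV}_z=n^{-1}\sum_i\chi_i(d_i)$. Ties at an edge have probability zero, because $d_i$ does not involve $\epsilon_i$.

Let $y=n^\zeta\rho\eta^{3/2}$. Replacing $d_i$ by $\bar d_i$ affects only edge indices with $|\epsilon_i^\pm-\bar d_i|\le y$. Given $\mathcal G$, their number is a sum of independent indicators with mean at most $Cny$. The replacement therefore costs $O_\prec(\rho\eta^{3/2}+n^{-1})$.

*Step 3: the conditional mean.* Define
$$\pi_i^\pm=P(I_i^\pm=1\mid X_i),\qquad w_i^\pm=I_i^\pm/\pi_i^\pm-1,\qquad F_i^\pm(y)=\int_0^yg\{\theta+z(X_i)\pm c+y'\}\,dy' .$$
Then
$$E\{\chi_i(\bar d_i)\mid\mathcal G\}=\sum_\pm\pm(1+w_i^\pm)F_i^\pm(\bar d_i).$$
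By (A.4), $n^{-1}\sum_i|w_i^\pm|\le C$. We may therefore restore $d_i$ in the average of these expressions at a cost of $O_\prec(\rho\eta^{3/2})$. The terms without $w_i^\pm$ then give the stated difference of values of $G$.

It remains to bound $n^{-1}\sum_iw_iF_i(d_i)$, where we drop the sign. The weight satisfies the hypotheses of (A.1), and $E(w\mid X)=0$. Put $f_i=(\delta^*-z)(X_i)$. By Lemma 1(b),
$$F_i(d_i)=F_i(f_i)+F_i'(f_i)L_i+F_i'(f_i)D(X_i)+\tfrac12F_i''(f_i)(L+D)(X_i)^2+O_\prec(\rho^3).$$
Multiply by $w_i$ and average.

- The first term is $O_\prec\{\sqrt{R/(n\eta)}+n^{-1}\}$ by Bernstein's inequality.
- The second is $O_\prec(\rho/\sqrt{n\eta})$ by Lemma 1(c).
- The third and fourth are $O_\prec(\rho^3/\sqrt\eta)$ by (A.1), because $\|D\|_2\prec\rho^2$ and $\|L+D\|_2\prec\rho$.

The total error is
$$O_\prec\big\{\rho\eta^{3/2}+\sqrt{R/(n\eta)}+\rho^3/\sqrt\eta+n^{-1}\big\}.$$
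Since $2/9<\tau<1/4$, both $\eta^{3/2}$ and $(n\eta)^{-1/2}$ are at most $n^{-1/3-\alpha}$, and $\rho/\sqrt\eta\le n^{-1/8}$. The error is therefore negligible. ∎

Taylor's formula and Lemma 1 also give
$$\frac1n\sum_iG(\theta+\delta_i)-G(\theta)=-\kappa R+O(\Delta R)+\text{a negligible term}.\tag{A.6}$$

### A.3. The oracle property

*Proof of Theorem 1.* Use Lemma 2 with $z=\delta^*$. Then $\bar d_i\prec\rho$, so (A.5) gives $M(\bar d)\prec\sqrt{\rho/n}$. Bernstein's inequality gives
$$\mathrm{CV}_z-\mathrm{CV}_0-P_n\{G(\theta+z)-G(\theta)\}\prec\sqrt{\|z\|_1/n}+n^{-1}.$$
Combining these bounds with (A.6), we obtain, uniformly on $\Lambda_0$,
$$\mathrm{CV}(\lambda)-\mathrm{CV}_0=-\kappa R\{1+O(\Delta+n^{-\alpha})\}+O_\prec(R^{1/4}n^{-1/2}+n^{-2/3}).\tag{A.7}$$

Let $\lambda_0$ minimize $R$. Conditions 3, 5 and 6 give $R_n^*\to0$. Since $\mu$ is continuous, $\Delta(\lambda_0)\to0$, and eventually $\lambda_0\in\Lambda_0$. Hence $\mathrm{CV}(\lambda_0)\to G(\theta)$ in probability.

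We next exclude the candidates outside $\Lambda_0$, using a standard exchange argument. Adding the optimality inequalities for $\hat m_\lambda$ and $\hat m_\lambda^{(-i)}$ gives
$$\phi_h\{Y_i-\hat m_\lambda(X_i)\}\ge\phi_h\{Y_i-\hat m_\lambda^{(-i)}(X_i)\}.$$
Thus $\mathrm{CV}(\lambda)$ never exceeds the in-sample coverage of $\hat m_\lambda$.

The sets $\{|y-f(x)|\le c'\}$, with $f\in V_K$ and $c'>0$, have VC dimension $O(K)$. Their empirical probabilities therefore have uniform error $O_p(\sqrt{K/n})$. It follows that
$$\int G(\hat m-m)\,dP_X\ge G(\theta)-o_p(1).$$
So $\hat m-m\to\theta$ in $P_X$-measure, in probability. Each $V_k$ is closed under convergence in measure. Hence $P(\hat k\le k)\to0$ for every fixed $k$ with $b_k>0$. By Condition 5, $\sqrt{\hat k}\,a_{\hat k}\to0$ in probability.

The kernel $\phi_h$ is a mixture of indicators of centered intervals, with total mass $\phi_h(0)$. The same VC bound gives
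$$\sup_{h\in\mathcal H,\,f\in V_K}|Q_n(f)-EQ_n(f)|=O_p\big(n^{1/4}\sqrt{K/n}\big)=o_p(1).$$
Compare $\hat m$ with $m-\gamma_{\hat k}+\mu(\hat h)$. The functions $g_h$ are uniformly bounded and Lipschitz, so $\max g_{\hat h}-g_{\hat h}(\theta)=o_p(1)$. In Case J, this gap is a continuous function on $[0,\bar h]$ that vanishes only at $h_*$. Thus $\hat h\to h_*$, and in both cases $\Delta(\hat\lambda)=o_p(1)$.

Now apply (A.7) to $\mathrm{CV}(\hat\lambda)\ge\mathrm{CV}(\lambda_0)$, and use
$$n^\zeta R^{1/4}n^{-1/2}\le n^{-\zeta}R+n^{-2/3+2\zeta}.$$
This gives $R(\hat\lambda)=\{1+o_p(1)\}R_n^*+O_p(n^{-2/3+2\zeta})$. Lemma 1(d) transfers the result to the loss. Under the last hypothesis of the theorem, $R_n^*\ge n^{-2s_0/(2s_0+1)}/C$, which dominates the remainder for small $\zeta$. ∎

### A.4. The limit laws

**Lemma 3.** *The field $Z$ exists, and (3.2) holds when $\omega\equiv1$. Almost surely, $(T,U)$ and $(\tilde T,\tilde U)$ exist and are unique, $T>0$, and $\tilde T\ne0$.*

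*Proof.* The function (3.1) is the $L^1$ distance between the variables $u+\sqrt{\omega(X)}\,\mathbb B(t)$, where $\mathbb B$ is an independent two-sided Brownian motion. An $L^1$ distance is conditionally negative definite, so $Z$ exists. The bound $v(t,u)\le|u|+|t|^{1/2}$ gives a continuous version.

The scaling $Z(A^2t,Au)\overset d=A^{1/2}Z(t,u)$ and the Borel–Cantelli lemma on dyadic shells show that the drift dominates at infinity. A continuous Gaussian process on a $\sigma$-compact metric space with nondegenerate increments has at most one maximizer almost surely [13, Lemma 2.6]. This proves existence and uniqueness.

For $t\ge0$, comparison of covariances shows that $E\{Z(t,u)\mid W\}=E_\Xi W(u+\sqrt t\,\Xi)$. The residual field $Z^\perp$ is independent of $W$ and has covariance
$$\tfrac12\big\{E|u-u'+\sqrt t\,\Xi-\sqrt{t'}\,\Xi'|-v(t-t',u-u')\big\},\tag{A.8}$$
where $\Xi'$ is an independent copy of $\Xi$. When $\omega\equiv1$, this equals
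$$\frac12\int_{|t-t'|}^{t+t'}\phi_{\sqrt y}(u-u')\,dy,$$
which is the covariance of the stochastic convolution in (3.2). Since $t+u^2$ solves the heat equation, (3.2) follows.

To prove $T>0$, let $U_0$ maximize $W(u)-u^2$ over $\mathcal U$. We claim that almost surely
$$\liminf_{t\downarrow0}\ t^{-1/4}E_\Xi|W(U_0+\sqrt t\,\Xi)-W(U_0)|<\infty.\tag{A.9}$$
In Case F this follows from Fatou's lemma.

In Case J, work on $\{|U_0|<A-1\}$. The contribution of $|\sqrt t\,\Xi|>1$ vanishes, because $\Xi$ has Gaussian tails. On $[-A,A]$, the laws of $W(u)-u^2$ and $W(u)$ are equivalent. Seen from its maximum, a Brownian path consists of two rescaled meanders [24], and the mean of a meander at time $y$ is at most $C\sqrt y$. Fatou's lemma and the equivalence of laws give (A.9), since the parabola contributes only $O(t^{1/4})$. Now let $A\to\infty$.

Given $W$, choose $t_j\downarrow0$ along which the expression in (A.9) is bounded and $t_{j+1}/t_j\to0$. By (A.8), the Gaussian variables $t_j^{-1/4}Z^\perp(t_j,U_0)$ have a common positive variance. Their correlations are $O\{(t_l/t_j)^{1/4}\}$ for $l>j$. Blocks of any fixed length are thus asymptotically independent, so the supremum of these variables is almost surely infinite.

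Hence $Z(t_j,U_0)-t_j>W(U_0)$ for some $j$. Neither maximizer can then have $t=0$. ∎

*Proof of Theorem 2. Step 1: one conditioning for all competitive candidates.* Take $k=\max(\underline k,\lceil n^{1/(2s+1)}\rceil)$ and the grid point nearest $h_*$. This shows that $R_n^*=o(n^{-2/3})$. By the proof of Theorem 1, for any fixed $\zeta>0$ and with probability tending to one, $\hat\lambda$ lies in
$$\Lambda_1=\{\lambda\in\Lambda_0:R\le n^{-2/3+\zeta}\}.$$

For every $l\ge1$, Conditions 4 and 5 give $a_k\le C\sqrt l\,b_k+Cl^{-s}$. Hence $a_k\le Cb_k^{2s/(2s+1)}$. Because $s>1$, we may choose
$$\frac29<\tau<\min\Big\{\frac14,\ \frac{2s}{3(2s+1)}\Big\}.$$
Take $\zeta$ sufficiently small after fixing $\tau$. Then $\Delta+\|\delta^*\|_\infty=o(\eta)$ on $\Lambda_1$. Lemma 2 now applies throughout $\Lambda_1$ with $z=0$ and a single $\mathcal G$.

Let $\tilde\xi_i=E\{\xi_{h_*}(\epsilon_i)\mid\mathcal G\}$. These variables are independent, identically distributed, centered, and independent of the covariates. They differ from $\xi_{h_*}(\epsilon_i)$ by $O(\eta)$. Put
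$$\tilde\ell_j=P_n\psi_j\tilde\xi,\qquad f_\lambda=\mu(h)-\theta-\gamma_k+\gamma_K+\sum_{j<k}\tilde\ell_j\psi_j .$$
The function $f_\lambda$ is $\mathcal G$-measurable and lies in $V_K$.

Lemma 1(a) and Bernstein's inequality give $\|(\tilde\ell_j)_{j<k}-\ell\|\prec\rho\eta$. Lemma 1 and (A.3) then give, w.o.p. on $\Lambda_1$,
$$\|\hat\delta-f_\lambda\|_\infty\le a_K+O_\prec(\eta\sqrt{kR})\le n^{-1/3-\alpha},\qquad \Big|\sum_{j<k}\tilde\ell_j^2-\frac{\sigma^2k}n\Big|\le n^{-2/3-\alpha}.\tag{A.10}$$
In particular, $\max_i|f_\lambda(X_i)|=o(\eta)$. We identify functions with their vectors of values at the design points. By (A.5), $M(\bar d)-M(f_\lambda)=o(n^{-2/3})$ w.o.p.

Introduce the coordinates
$$t=n^{2/3}(\sigma^2k/n-b_k^2),\qquad u=n^{1/3}\{\mu(h)-\theta\}.$$
Since $\min(\sigma^2k/n,b_k^2)\le Cn^{-2s/(2s+1)}$, we have
$$\sigma^2k/n^{1/3}=t_++O(n^{-\alpha}),\qquad n^{2/3}b_k^2=t_-+O(n^{-\alpha}).\tag{A.11}$$
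Set $Z_n(\lambda)=n^{2/3}M(f_\lambda)$. Lemma 2, (A.6) and Lemma 1(d) give, uniformly on $\Lambda_1$,
$$\begin{aligned}n^{2/3}\{\mathrm{CV}(\lambda)-\mathrm{CV}_0\}&=Z_n(\lambda)-\kappa(|t|+u^2)+o_p(1),\\ n^{2/3}\|\hat\delta\|_2^2&=|t|+u^2+o_p(1).\end{aligned}\tag{A.12}$$

*Step 2: tightness.* For deterministic $f$, $E|f|_*=\{2g_c+O(\eta)\}\|f\|_1$. Symmetrization and the contraction inequality yield
$$\sup_{f\in V_K,\ \|f\|_2\le1}\big||f|_*-2g_c\|f\|_1\big|=O_p\big\{\sqrt{K/(n\eta)}+\eta\big\}=o_p(1).\tag{A.13}$$

Let $\mathsf d(\lambda,\lambda')=|t-t'|^{1/2}+|u-u'|$. For $k'\le k$,
$$n^{1/3}(f_\lambda-f_{\lambda'})=u-u'+n^{1/3}\sum_{k'\le j<k}(\tilde\ell_j+\beta_j)\psi_j .\tag{A.14}$$
Use orthogonality, (A.10) and (A.13). On a $\mathcal G$-measurable event of probability tending to one,
$$n^{1/3}|f_\lambda-f_{\lambda'}|_*\le C\{\mathsf d(\lambda,\lambda')+n^{-\alpha}\}$$
for all pairs. By (A.11), this remains true if we adjoin an origin with $t=u=0$ and $f=0$.

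A $\mathsf d$-ball of radius $A$ has a $2^{-j}A$-net of at most $C8^j$ points. Chain (A.5) along these nets down to radius $n^{-\alpha}$. Bound the last links by a union bound over the polynomially many candidates. Uniformly in $0<A\le n$, this gives
$$E\Big\{\max_{\mathsf d(\lambda,0)\le A}|Z_n(\lambda)|\ \Big|\ \mathcal G\Big\}\le C\sum_{j\ge0}\sqrt{2^{-j}A(j+1)}+o(1)\le C\sqrt A+o(1).\tag{A.15}$$
Starting the chain from a fine net gives conditional asymptotic equicontinuity on bounded sets.

At $\lambda_0$, the coordinates tend to zero and the criterion in (A.12) is $o_p(1)$. On the shell $2^j\le\mathsf d(\lambda,0)<2^{j+1}$, the drift has order $4^j$. By (A.15) and Markov's inequality, $Z_n$ exceeds half of this drift with conditional probability at most $C2^{-3j/2}$. Summing over $j$ proves that the coordinates $(\hat t,\hat u)$ of $\hat\lambda$ are tight.

*Step 3: finite-dimensional limits.* Take finitely many sequences of candidates whose coordinates converge and for which $n^{1/3}\|\gamma_k\|_1\to0$. The latter requirement holds whenever the limiting $t$ is nonnegative, by (A.11). It holds for every bounded sequence of coordinates under the hypotheses of (ii). We show that
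$$n^{1/3}\|f_\lambda-f_{\lambda'}\|_1\to v(t_+-t_+',u-u')\quad\text{in probability}.\tag{A.16}$$

The terms involving $\beta_j$ in (A.14) may be dropped. What remains is
$$D_n(x)=u-u'+n^{-2/3}\sum_i\tilde\xi_i\,\Pi(x,X_i),\qquad \Pi(x,x')=\sum_{k'\le j<k}\psi_j(x)\psi_j(x').$$
Let $X,X'$ be new independent covariates. Given these two points, the summands of $(D_n(X),D_n(X'))$ are independent and are $O(n^{-1/3})$.

Condition 4 gives the limiting variances $|t_+-t_+'|\omega(X)$ and $|t_+-t_+'|\omega(X')$. The covariance is $E(\tilde\xi^2)\,n^{-1/3}\Pi(X,X')$. It tends to zero in probability, because $E\Pi(X,X')^2=k-k'=O(n^{1/3})$. By the central limit theorem, $(D_n(X),D_n(X'))$ converges to two independent copies of $u-u'+|t_+-t_+'|^{1/2}\Xi$.

It follows that $\int\min(|D_n|,A)\,dP_X$ has a convergent mean and a vanishing variance. The expected truncation error is at most $ED_n(X)^2/A\le C/A$. Letting $A\to\infty$ proves (A.16).

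Given $\mathcal G$, the summands of $Z_n$ are independent and are $O(n^{-1/3})$. Since $\max_i|f_\lambda(X_i)|=o(\eta)$,
$$\mathrm{Var}\{Z_n(\lambda)-Z_n(\lambda')\mid\mathcal G\}=\{1+o(1)\}\,n^{1/3}|f_\lambda-f_{\lambda'}|_* .$$
Also $Z_n(\lambda_0)\to0$. By (A.13), (A.16) and the Lindeberg theorem, the conditional finite-dimensional laws converge in probability to those of $\sqrt{2g_c}\,Z(t_+,u)$.

*Step 4: part (i).* The upper bound follows from tightness and (A.12). For the lower bound, Lemma 3 with $\mathcal U=\{0\}$ and scaling give
$$\sup_{t>0}\{\sqrt{2g_c}\,Z(t,0)-\kappa t\}>0\quad\text{almost surely}.$$
Fix $p>0$ and apply Step 3 to a sufficiently large finite set of positive times. For some $y>0$, the maximum of the criterion in (A.12) eventually exceeds $y$ with probability at least $1-p$.

By (A.15), its maximum over $\mathsf d(\lambda,0)\le A$ exceeds $y$ with probability at most $C\sqrt A/y+o(1)$. Let $A\to0$ and then $p\to0$. This shows that $|\hat t|+\hat u^2$ is bounded away from zero in probability.

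*Step 5: part (ii).* Along any subsequence, there is a further subsequence on which the coordinate sets converge to a closed set $\Gamma$. Conditions 3 and 6 give
$$[0,\infty)\times\mathcal U\subset\Gamma\subset\mathbb R\times\mathcal U .$$
The limiting criterion on $\Gamma$ is
$$\sqrt{2g_c}\,Z(t_+,u)-\kappa(|t|+u^2).$$
A point with $t<0$ has a smaller value than $(0,u)$. Since $\sqrt{2g_c\Theta}=\kappa\Theta^2$, scaling shows that the unique maximizer has the law of $(\Theta^2T,\Theta U)$.

Steps 2 and 3 supply the tightness, equicontinuity and finite-dimensional convergence needed for the argmax theorem [21, Section 3.2]. Hence the conditional law of $(\hat t,\hat u)$ given $\mathcal G$ converges in probability to that law. Equations (A.11) and (A.12), with the delta method, give the joint limit.

For the pointwise statement, $T>0$ implies $n^{1/3}a_{\hat k}=o_p(1)$. By (A.10),
$$n^{1/3}\{\hat m(x)-m(x)-\theta\}=\hat u+\mathbb B_n(\hat k)+o_p(1),\qquad \mathbb B_n(k)=n^{1/3}\sum_{j<k}\tilde\ell_j\psi_j(x).$$
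The process $\mathbb B_n$ has orthogonal increments, and direct expansion gives
$$E\{\mathbb B_n(k)-\mathbb B_n(k')\}^4\le C(|k-k'|/n^{1/3})^2.$$
With the Lindeberg theorem, this shows that $\mathbb B_n$ converges on the time scale $\sigma^2k/n^{1/3}$ to $\sqrt{\omega(x)}$ times Brownian motion. It is $\mathcal G$-measurable, while the conditional limit law of $(\hat t,\hat u)$ is nonrandom. The two limits are therefore independent, which proves the claim. ∎

*Proof of Theorem 3.* The Salem–Zygmund inequality [25] bounds the supremum of the block $k\le j<2k$ by $Ck^{-s_0}\sqrt{\log k}$, except with probability $k^{-2}$. Thus Condition 5 holds almost surely for any fixed $s\in(1,s_0)$.

Add the signs to $\mathcal G$. Steps 1 and 2 above hold for almost every sign sequence. Their conclusions hold under the joint law by dominated convergence.

We have $b_k^2\sim k^{-2s_0}/(2s_0)$. The coordinates are therefore nonrandom and become dense in $\mathbb R\times\mathcal U$.

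In Step 3, retain the term $n^{1/3}\sum_{k'\le j<k}\beta_j\psi_j$ of (A.14). It is independent of the coefficients $\tilde\ell_j$. Bounded coordinates force $k'\to\infty$ and give
$$n^{1/3}\max_{j\ge k'}|\beta_j|\to0,\qquad n^{4/3}\sum_{j\ge k'}\beta_j^4\to0 .$$
The first relation is the Lindeberg condition. Combine the second with orthogonality and $\psi_j(x)^2=1+\cos(2j\pi x)$. Given $X,X'$, the retained term then has variances $n^{2/3}(b_{k'}^2-b_k^2)+o_p(1)$ and covariance $o_p(1)$.

Adding the noise variance $\sigma^2(k-k')/n^{1/3}$ gives $t-t'+o_p(1)$. Hence (A.16) now holds with limit $v(t-t',u-u')$, and the limiting criterion is
$$\sqrt{2g_c}\,Z(t,u)-\kappa(|t|+u^2)\quad\text{on }\mathbb R\times\mathcal U .$$
The argmax theorem and (A.11) give the stated convergence. The law of $Z$ is invariant under $t\mapsto-t$, and $\tilde T\ne0$ by Lemma 3. Each sign therefore has probability $1/2$. ∎

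### A.5. The smooth criterion

*Proof of Theorem 4.* Write $\xi=\xi_{h_*}$. On $\Lambda_0$, Taylor's formula shows that the criterion equals
$$P_n\phi_{h_*}(\epsilon-\theta)+|g_{h_*}''(\theta)|\,\frac1n\sum_i\big\{\xi(\epsilon_i)\delta_i-\tfrac12\xi'(\epsilon_i)\delta_i^2+O(|\delta_i|^3)\big\}.$$
Lemma 1(b)–(c), (A.1) and Bernstein's inequality give $n^{-1}\sum_i\xi(\epsilon_i)\delta_i\prec\sqrt{R/n}+\rho^3$. By Lemma 1(d), the criterion is therefore
$$P_n\phi_{h_*}(\epsilon-\theta)-\tfrac12|g_{h_*}''(\theta)|\,R\{1+O(\Delta+n^{-\alpha})\}+O_\prec\big(\sqrt{R/n}\big).$$
At $\lambda_0$, it tends to $g_{h_*}(\theta)$.

The exchange inequality in the proof of Theorem 1 bounds the criterion by $Q_n(\hat m_{h_*,k})$ for every $k$. The uniform convergence of $Q_n$ then forces $\hat m_{h_*,\check k}-m\to\theta$ in measure. As before, $\sqrt{\check k}\,a_{\check k}=o_p(1)$.

Finally, compare $\check k$ with $\lambda_0$, use $n^\zeta\sqrt{R/n}\le n^{-\zeta}R+n^{-1+3\zeta}$, and apply Lemma 1(d). ∎
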